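\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nm}[1]{\textnormal{\textsc{#1}}}
\newcommand{\ltl}{\nm{ltl}}
\newcommand{\ltol}{\nm{ltol}}
\newcommand{\rcp}{\nm{ReCiPe}}
\newcommand{\pspace}{\nm{pspace}}
\newcommand{\expspace}{\nm{expspace}}
\newcommand{\CV}{\nm{cv}}
\newcommand{\DV}{\nm{d}}
\newcommand{\CH}{\nm{ch}}
\newcommand{\keep}{\nm{keep}}
\newcommand{\Sys}{\mathit{Sys}}
\newcommand{\DS}{\mathcal{D}}
\newcommand{\chan}{\mathsf{chan}}
\newcommand{\snd}{\mathsf{snd}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\true}{\mathsf{true}}
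\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\Release}{\mathbin{\mathcal{R}}}
\newcommand{\Next}{\mathsf{X}\,}
\newcommand{\Blk}{\mathsf{B}}
\newcommand{\exis}{{\bullet^{\exists}}}
\newcommand{\all}{{\bullet^{\forall}}}
\newcommand{\nxt}[1]{\langle #1\rangle}

\begin{document}

\title[LTOL is LTL on a slower clock]{LTOL is LTL on a Slower Clock:\\
A Short Proof of PSPACE-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The logic \ltol{} extends \ltl{} with quantifiers over the intended
receivers of a message. Abd Alrahman and Piterman proved that its
satisfiability problem, and its model-checking problem for closed
finite-state \rcp{} systems, are \pspace-complete. We give a short
proof of both results. We write the truth table of each receiver
predicate along the time axis, one row per instant. A quantifier over
receivers then becomes an until operator, and a translation with three
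clauses turns both problems into the same classical problem for \ltl.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a reconfigurable multi-agent system, agents decide at run time with
whom they communicate. The formalism \rcp{} \cite{APP20,AP21} models
this by attaching to each message a predicate over a set $\CV$ of
common variables, which describes the agents that should receive it.
The logic \ltol{} refers to these predicates. It can say, for instance,
that a message is intended for robots of a certain type and for no one
else.

The obstacle to deciding \ltol{} efficiently is that there are
$2^{2^{|\CV|}}$ predicates, so a single letter of a computation may
take exponentially many bits to write down. A direct use of the
algorithms for \ltl{} therefore gives only an \expspace{} bound
\cite{APP20}. The main complexity result of Abd Alrahman and Piterman
\cite[Theorems~21 and~22]{AP21} removes this exponential:
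satisfiability of \ltol, and model checking of closed finite-state
\rcp{} systems given symbolically, are \pspace-complete.

Their proof abstracts each message to the set of descriptors that it
satisfies. It builds an alternating automaton over the abstract
alphabet and removes alternation by \cite{MH84}. It must then
reconnect abstract letters with messages, once for each problem.
Satisfiability uses an \nm{np} procedure, based on small witnesses,
to decide which letters some message realises. Model checking uses a
modified product, with a $\nm{p}^{\nm{np}}$ procedure that matches
messages to letters.

We prove the same result by spreading each message over exponentially
many small letters, which costs nothing in a space bound. This has two
advantages: (i) no information is lost and every truth table is a
predicate, so there is nothing to realise or to match; (ii) the
quantifiers of \ltol{} become temporal operators, so the logic needs no
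automaton or algorithm of its own. The whole reduction is
Sect.~\ref{sec:reduction}, and it serves both problems. What remains is
the textbook \pspace{} bound for plain \ltl, whose ingredients are also
background in \cite{AP21}. We include its proof, so that our upper
bounds rest on Savitch's theorem alone.

The article is organised as follows. Sect.~\ref{sec:overview} shows the
idea on an example. Sect.~\ref{sec:bck} gives the background on \ltl,
and Sect.~\ref{sec:model} defines \rcp{} and \ltol.
Sect.~\ref{sec:proof} contains the proofs, and Sect.~\ref{sec:conc}
discusses related work.

\section{An informal overview}\label{sec:overview}

Suppose that there are two common variables, and that the message sent
at time $i$ has the predicate $cv_1\vee\neg cv_2$. We replace time $i$
by a block of four instants. The system state, the channel, the data
and the sender stay fixed throughout the block. The common variables
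count in binary, and a new variable $p$ shows the value of the
predicate:
\[
\begin{array}{r|cccc}
\text{instant} & 4i & 4i+1 & 4i+2 & 4i+3\\ \hline
cv_1  & 0&1&0&1\\
cv_2  & 0&0&1&1\\
p     & 1&1&0&1
\end{array}
\]
The block ends when $\last:=cv_1\wedge cv_2$ holds. The descriptor
$\exis cv_1$ says that some assignment allowed by the predicate
satisfies $cv_1$, that is, that $p\wedge cv_1$ occurs in the block. At
the start of the block, this is just the \ltl{} formula
$\neg\last\Until(p\wedge cv_1)$.

\section{Discrete Systems and LTL}\label{sec:bck}

Let $Z$ be a finite set of variables, each Boolean or ranging over an
explicitly listed finite set. An \emph{assertion} is built from Boolean
variables and equalities by Boolean connectives and, if desired,
quantifiers. It can be evaluated under a given assignment in polynomial
space. We write $Z'$ for a primed copy of $Z$, and $\keep(Y)$ for
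$\bigwedge_{y\in Y}y'=y$.

A \emph{discrete system} $\DS=\langle Z,\theta,\rho\rangle$ has an
initial assertion $\theta(Z)$ and a transition assertion $\rho(Z,Z')$.
A \emph{path} of $\DS$ is an infinite sequence $z_0z_1\cdots$ of
assignments to $Z$ with $z_0\models\theta$ and
$(z_t,z_{t+1})\models\rho$ for all $t$. Formulas of \ltl{} are built
from assertions over $Z$ by $\neg$, $\vee$, $\mathsf{X}$ (next) and
$\Until$ (until). The formula $\Next\beta$ holds at $t$ if $\beta$
holds at $t+1$. The formula $\beta\Until\gamma$ holds at $t$ if
$\gamma$ holds at some $u\ge t$ and $\beta$ holds throughout $[t,u)$.
A path satisfies the formulas that hold at $0$.

We use two classical results. The proof of the first is recalled in
Sect.~\ref{sec:ltl}. The second is needed only for lower bounds.

\begin{proposition}[cf.\ \cite{SC85,VW94}]\label{prop:ltl}
Given a discrete system $\DS$ and an \ltl{} formula $\alpha$, one can
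decide in polynomial space whether some path of $\DS$ satisfies
$\alpha$.
\end{proposition}

\begin{proposition}[\cite{SC85,DS02}]\label{prop:hard}
Satisfiability of propositional \ltl{} is \pspace-hard, even for
formulas with a single Boolean variable.
\end{proposition}

\section{ReCiPe and LTOL}\label{sec:model}

The definitions in this section are those of \cite{AP21}. Fix disjoint
finite sets $V$, $\DV$ and $\CV$ of state, data and common variables.
As in \cite{AP21}, they are Boolean, other finite domains being coded
in binary. Fix also a finite set $\CH$ of channels containing the
broadcast channel $\star$, and a finite nonempty set $K$ of agent
identities. None of these sets is assumed to have bounded size.

\begin{definition}[Computation]
An \emph{observation} is a tuple $m=(ch,\mathbf d,k,\pi)$, where
$ch\in\CH$, $\mathbf d$ is an assignment to $\DV$, $k\in K$, and the
\emph{predicate} $\pi$ is a possibly empty set of assignments to $\CV$.
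A \emph{computation} is an infinite sequence
$\sigma=(s_0,m_0)(s_1,m_1)\cdots$ of assignments $s_i$ to $V$ and
observations $m_i=(ch_i,\mathbf d_i,k_i,\pi_i)$.
\end{definition}

Let $\chan$ and $\snd$ be variables ranging over $\CH$ and $K$, and put
$H=V\cup\DV\cup\{\chan,\snd\}$. We call the assignment
$h_i=(s_i,\mathbf d_i,ch_i,k_i)$ to $H$ the \emph{header} at time $i$.
A computation is thus an arbitrary sequence of pairs $(h_i,\pi_i)$.

\subsection{Systems}
A \rcp{} system $\Sys$ has one agent for each $k\in K$. Agent $k$ owns
variables $V_k$, where $V=\biguplus_kV_k$. It is given by a renaming
$f_k:\CV\to V_k$ and five assertions: an initial condition
$\theta_k(V_k)$, a send guard $g^s_k(V_k,\chan,\DV,\CV)$, a receive
guard $g^r_k(V_k,\chan)$, and send and receive relations
$\mathcal T^s_k$ and $\mathcal T^r_k$ over $(V_k,V_k',\DV,\chan)$. On
the channel $\star$, the receive guard is true and a receive transition
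always exists. The size $|\Sys|$ is the length of this description.

Write $g^s_k[f_j]$ for $g^s_k$ with each common variable $cv$ replaced
by $f_j(cv)$. The closed system is described by three assertions of
polynomial size:
\begin{gather*}
\theta:=\bigwedge_k\theta_k,\qquad\qquad
g:=\bigvee_k\,(\snd=k\wedge g^s_k),\\
\tau:=\bigvee_k\left(\snd=k\wedge\mathcal T^s_k\wedge\bigwedge_{j\ne k}
\left(\begin{array}{cl}
     & g^r_j\wedge g^s_k[f_j]\wedge\mathcal T^r_j\\[2pt]
\vee & \neg g^r_j\wedge\keep(V_j)\\[2pt]
\vee & \chan=\star\wedge\neg g^s_k[f_j]\wedge\keep(V_j)
\end{array}\right)\right).
\end{gather*}
In words, one agent sends, and each of the others receives the message,
is not listening, or ignores a broadcast not addressed to it. The shape
of these assertions plays no part in the upper bound.

\begin{definition}[Trace]\label{def:trace}
A \emph{trace} of $\Sys$ is a computation such that $s_0\models\theta$
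and, for every $i$, we have $\pi_i=\{c\mid(h_i,c)\models g\}$ and
$(h_i,s_{i+1})\models\tau$.
\end{definition}

\subsection{The logic}
Descriptors $O$ and formulas $\varphi$ are given by
\[
O::=\true\mid ch\mid k\mid d\mid cv\mid\neg O\mid O\vee O\mid\exis O,
\qquad
\varphi::=\true\mid v\mid\neg\varphi\mid\varphi\vee\varphi\mid
\varphi\Until\varphi\mid\nxt O\varphi,
\]
where $ch\in\CH$, $k\in K$, $d\in\DV$, $cv\in\CV$ and $v\in V$. The
remaining operators of \cite{AP21} are the duals: $\wedge$,
$\all O=\neg\exis\neg O$, $[O]\varphi=\neg\nxt O\neg\varphi$, and
$\varphi\Release\psi=\neg(\neg\varphi\Until\neg\psi)$.

Boolean connectives have their usual meaning. The atoms $v$, $d$, $ch$
and $k$ are assertions about the header, the last two standing for
$\chan=ch$ and $\snd=k$. For $m=(ch,\mathbf d,k,\pi)$, the other
clauses are:
\[
\begin{array}{lcl}
m\models cv &\text{iff}& c\models cv\text{ for all }c\in\pi;\\
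m\models\exis O &\text{iff}& (ch,\mathbf d,k,\{c\})\models O
   \text{ for some }c\in\pi;\\
\sigma,i\models\nxt O\psi &\text{iff}& m_i\models O\text{ and }
   \sigma,i+1\models\psi;\\
\sigma,i\models\psi_1\Until\psi_2 &\text{iff}&
   \text{for some }j\ge i,\ \sigma,j\models\psi_2\text{ and }
   \sigma,l\models\psi_1\text{ whenever }i\le l<j.
\end{array}
\]
A formula $\varphi$ is \emph{satisfiable} if $\sigma,0\models\varphi$
for some computation $\sigma$. The \emph{model-checking} problem asks
whether $\Sys\models\varphi$, that is, whether $\sigma,0\models\varphi$
for every trace $\sigma$ of $\Sys$.

Two consequences of the definition are noted in \cite{AP21}. First,
$cv$ is equivalent to $\neg\exis\neg cv$, so we assume that in a
formula every common variable occurs under some $\exis$. Second, when
the predicate is a singleton $\{c\}$, the operator $\exis$ has no
effect and $cv$ takes its value from $c$. Hence, if $O^\flat$ is the
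assertion obtained by erasing every symbol $\exis$ from $O$, then
\begin{equation}\label{eq:flat}
m_i\models\exis O\quad\text{iff}\quad
(h_i,c)\models O^\flat\text{ for some }c\in\pi_i.
\end{equation}

\section{Satisfiability and Model Checking}\label{sec:proof}

\subsection{The reduction to LTL}\label{sec:reduction}
Let $\CV=\{cv_1,\dots,cv_n\}$ and $N=2^n$. Read the assignments to
$\CV$ as the binary numbers $0,\dots,N-1$. The assertions
$\first:=\bigwedge_j\neg cv_j$ and $\last:=\bigwedge_j cv_j$ describe
$0$ and $N-1$. Let $p$ be a new Boolean variable and put
$Z=H\cup\CV\cup\{p\}$.

\begin{definition}[Unfolding]
The \emph{unfolding} $\sigma^*$ of a computation $\sigma$ is the
following sequence of assignments to $Z$. At position $iN+c$, where
$0\le c<N$, the variables $H$ have the value $h_i$, the variables $\CV$
have the value $c$, and $p$ is true iff $c\in\pi_i$. These $N$
positions form \emph{block} $i$.
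\end{definition}

To generate unfoldings, we increment $\CV$ modulo $N$ and freeze the
header inside a block:
\begin{align*}
\mathsf{tick}&:=\bigwedge_j\Bigl(cv_j'\leftrightarrow
   \bigl(cv_j\oplus\textstyle\bigwedge_{l<j}cv_l\bigr)\Bigr)
   \wedge\bigl(\last\vee\keep(H)\bigr),\\
\DS_0&:=\langle Z,\ \first,\ \mathsf{tick}\rangle,\\
\DS_{\Sys}&:=\langle Z,\ \first\wedge\theta,\
   \mathsf{tick}\wedge(p\leftrightarrow g)\wedge(\last\to\tau)\rangle.
\end{align*}

\begin{lemma}[Paths]\label{lem:paths}
The paths of $\DS_0$ are exactly the unfoldings of computations. The
paths of $\DS_{\Sys}$ are exactly the unfoldings of traces of $\Sys$.
\end{lemma}

\begin{proof}
A sequence is a path of $\DS_0$ iff $\CV$ has the value $c$ at each
position $iN+c$, and $H$ is constant on each block. Every unfolding is
such a sequence. Conversely, such a sequence unfolds the computation in
which $h_i$ is the value of $H$ on block $i$ and
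$\pi_i=\{c\mid p\text{ holds at }iN+c\}$. On an unfolding, the three
conjuncts added in $\DS_{\Sys}$ are the three conditions of
Def.~\ref{def:trace}.
\end{proof}

We now translate formulas. Put $\Blk\alpha:=\neg\last\Until\alpha$.
For $u\ge iN$, the assertion $\neg\last$ holds throughout $[iN,u)$ iff
$u$ lies in block $i$. Therefore
\begin{equation}\label{eq:block}
\sigma^*,iN\models\Blk\alpha\quad\text{iff}\quad
\alpha\text{ holds somewhere in block }i.
\end{equation}
The translation $(\cdot)^*$ leaves $\true$, $v$, $d$, $ch$ and $k$
unchanged, commutes with $\neg$ and $\vee$, and has three further
clauses:
\begin{align*}
(\exis O)^*&:=\Blk(p\wedge O^\flat),\\
(\nxt O\psi)^*&:=O^*\wedge\Blk(\last\wedge\Next\psi^*),\\
(\psi_1\Until\psi_2)^*&:=(\first\to\psi_1^*)\Until(\first\wedge\psi_2^*).
\end{align*}
No clause copies an argument, so $\varphi^*$ has length
$O(|\varphi|(n+1))$. It is computable in polynomial time, as are
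$\DS_0$ and $\DS_{\Sys}$.

\begin{lemma}[Translation]\label{lem:trans}
For every computation $\sigma$, formula $\varphi$ and $i\ge0$, we have
$\sigma,i\models\varphi$ iff $\sigma^*,iN\models\varphi^*$.
\end{lemma}

\begin{proof}
We use structural induction. We also show that $m_i\models O$ iff
$\sigma^*,iN\models O^*$, for descriptors $O$ whose common variables
all occur under $\exis$. Atoms are preserved because position $iN$
carries $h_i$, and the Boolean cases are immediate.
\begin{itemize}
\item \textbf{Case $\exis O$:} By \eqref{eq:block}, the translation
holds at $iN$ iff there is a $c$ with $c\in\pi_i$ and
$(h_i,c)\models O^\flat$. By \eqref{eq:flat}, this means
$m_i\models\exis O$.
\item \textbf{Case $\nxt O\psi$:} By \eqref{eq:block}, the translation
holds at $iN$ iff $O^*$ holds at $iN$ and $\psi^*$ holds at $(i+1)N$.
By induction, this means $m_i\models O$ and $\sigma,i+1\models\psi$.
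\item \textbf{Case $\psi_1\Until\psi_2$:} The assertion $\first$ holds
exactly at the multiples of $N$. So the translation holds at $iN$ iff,
for some $j\ge i$, $\psi_2^*$ holds at $jN$ and $\psi_1^*$ holds at
$lN$ whenever $i\le l<j$. By induction, this means
$\sigma,i\models\psi_1\Until\psi_2$.\qedhere
\end{itemize}
\end{proof}

\subsection{The complexity of the two problems}

\begin{theorem}\label{thm:sat}
Deciding whether an \ltol{} formula $\varphi$ is satisfiable is
\pspace-complete in $|\varphi|$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:paths} and~\ref{lem:trans}, $\varphi$ is satisfiable
iff some path of $\DS_0$ satisfies $\varphi^*$, and
Proposition~\ref{prop:ltl} applies. For a bound in $|\varphi|$ alone,
first project away the variables that do not occur in $\varphi$, and
merge the channels not named in $\varphi$ into one, and likewise the
identities. This map on computations is onto, and by \eqref{eq:flat} it
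preserves the truth value of $\varphi$.

Hardness follows from Proposition~\ref{prop:hard}, on writing
$\nxt{\true}$ for $\mathsf X$.
\end{proof}

\begin{theorem}\label{thm:mc}
Deciding whether a closed finite-state \rcp{} system $\Sys$ satisfies
an \ltol{} formula $\varphi$ is \pspace-complete in $|\Sys|+|\varphi|$.
It remains \pspace-hard for a suitable fixed system, and for a suitable
fixed formula.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:paths} and~\ref{lem:trans}, $\Sys\models\varphi$ iff
no path of $\DS_{\Sys}$ satisfies $\neg\varphi^*$, and
Proposition~\ref{prop:ltl} applies.

For hardness, use a single agent and $\CV=\DV=\emptyset$. If the agent
has one variable $v$ and all its assertions are $\true$, then every
sequence of values of $v$ occurs on a trace. An \ltl{} formula $\alpha$
over $v$ is then satisfiable iff $\Sys\not\models\neg\alpha$, and
Proposition~\ref{prop:hard} applies. For a fixed formula, let the
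agent's variables hold a configuration of a deterministic
polynomial-space Turing machine, with a variable $\mathit{acc}$ marking
acceptance. Let its initial condition describe the initial
configuration, and its send relation one step, with halting
configurations repeating. These assertions have polynomial size, and
the machine accepts iff $\Sys\models\true\Until\mathit{acc}$.
\end{proof}

\subsection{The classical bound for LTL}\label{sec:ltl}
For completeness, we recall the standard argument \cite{SC85,VW94}. It
does not involve messages.

\begin{proof}[Proof of Proposition~\ref{prop:ltl}]
A \emph{labelling} of a path $z_0z_1\cdots$ is a sequence
$T_0T_1\cdots$ of sets of subformulas of $\alpha$ with the following
properties. An assertion is in $T_t$ iff $z_t$ satisfies it, membership
in $T_t$ respects $\neg$ and $\vee$, and
\begin{align*}
\Next\beta\in T_t&\iff\beta\in T_{t+1},\\
\beta\Until\gamma\in T_t&\iff\gamma\in T_t,\text{ or }
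   \beta\in T_t\text{ and }\beta\Until\gamma\in T_{t+1}.
\end{align*}
Say that $T_t$ \emph{settles} $\beta\Until\gamma$ if $\gamma\in T_t$ or
$\beta\Until\gamma\notin T_t$. The labelling is \emph{fair} if every
until subformula is settled infinitely often.

Labelling each position by the subformulas true there gives a fair
labelling. Conversely, in a fair labelling membership coincides with
truth. This follows by induction on subformulas, where only until needs
an argument. If $\beta\Until\gamma$ holds at $t$ with witness $u$, the
last rule puts it in $T_u,T_{u-1},\dots,T_t$. If
$\beta\Until\gamma\in T_t$, that rule keeps both $\beta$ and
$\beta\Until\gamma$ in the labels as long as $\gamma$ has not appeared,
and fairness forces $\gamma$ to appear. So we seek a fairly labelled
path with $\alpha\in T_0$.

Guess pairs $(z_0,T_0),(z_1,T_1),\dots$ one at a time. Check that $z_0$
is initial, that $\alpha\in T_0$, and that consecutive pairs obey the
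transition assertion and the labelling rules. At some guessed moment,
store the current pair. Accept if this pair later recurs and every
until subformula has been settled in between. Repeating that loop
forever gives a fairly labelled path. Conversely, on a fairly labelled
path some pair occurs infinitely often, and two sufficiently distant
occurrences lead to acceptance. The procedure stores three pairs and
one bit per until subformula, and evaluates assertions in polynomial
space. Savitch's theorem, $\nm{npspace}=\pspace$ \cite{Sav70},
completes the proof.
\end{proof}

\begin{remark}[Explicit systems]
Suppose that a system is given as a list of transitions, with their
predicates as truth tables. A position of an unfolding is then
described by a pointer to a transition and a row number. For a fixed
formula, the same search runs in nondeterministic logarithmic space.
\end{remark}

\begin{remark}[Automata]
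The proof in \cite{AP21} passes through an automaton whose letters
record the state and the truth values of the top-level descriptors of
$\varphi$ (Theorem~19 and Corollary~20 there). We do not need it, but
it is easy to recover. Each computation $\sigma$ determines exactly one
word $w(\sigma)$ of such letters. Obtain the \ltl{} formula
$\varphi^\circ$ by replacing each $\nxt O\psi$ with $O\wedge\Next\psi$
and reading $O$ as a proposition. By the semantics of $\nxt O$,
$\sigma$ satisfies $\varphi$ iff $w(\sigma)$ satisfies $\varphi^\circ$.
Hence any automaton for $\varphi^\circ$ accepts $w(\sigma)$ exactly
when $\sigma$ satisfies $\varphi$, which is the property asserted
there. The fair labellings above are the accepting runs of such an
automaton, with $2^{O(|\varphi|)}$ states and a generalised B\"uchi
condition. The usual alternating B\"uchi automaton for $\varphi^\circ$
has $O(|\varphi|)$ states \cite{Var96}.
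\end{remark}

\section{Concluding Remarks}\label{sec:conc}

We reduced satisfiability and model checking of \ltol{} to \ltl{} by
one translation, which trades the size of a message for the length of a
path. The reduction introduces no quantifiers: if the agents are
described by quantifier-free assertions, then so is $\DS_{\Sys}$. The
finer \nm{np} and $\nm{p}^{\nm{np}}$ bounds for single letters
\cite[Propositions~23 and~24]{AP21} are neither used nor reproved here.

\smallskip\noindent
\textbf{Related works.}
The logic is due to Abd Alrahman, Perelli and Piterman \cite{APP20},
and the \pspace-completeness of both problems to Abd Alrahman and
Piterman \cite{AP21}. Our contribution is the proof in
Sect.~\ref{sec:reduction}. The closest earlier reduction that we know
is in the tool \nm{r-check} \cite{AADP23}, which embeds \ltol{} model
checking into \ltl{} model checking by extending the system to record
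which descriptors hold of each message. That approach resolves the
quantifiers within a transition, against the send guards of a given
system. In the satisfiability problem there are no such guards. Here
the temporal operators resolve the quantifiers, and satisfiability is
the case in which the constraints of the system are omitted.

The devices that we combine are familiar elsewhere. Coding one letter
by a block of positions is used to reduce the number of propositions in
\ltl{} \cite{DS02,RS18}, with blocks of polynomial length and in order
to prove lower bounds. Marking out exponentially long blocks by a
binary counter is folklore. Our treatment of next and until is
essentially the rewriting of clocked operators by Eisner, Fisman,
Havlicek, McIsaac and Van Campenhout \cite{EFHMV03}, with $\first$ as
the clock. We are not aware of an earlier use of these devices for
\ltol.

\smallskip\noindent
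\textbf{Future works.}
Unfolding lengthens paths by a factor of $2^{|\CV|}$, and we make no
claim about its performance in tools. It would be interesting to
compare it with the embedding of \cite{AADP23}, and to adapt it to the
point-to-point communication added in \cite{AADP24}.

\end{document}
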